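\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\step}[2]{\medskip\noindent\textit{Step~#1. #2}\par}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\Large\bf Minimax two sample test of spectral densities over the Szeg\H{o} class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test whether two independent stationary Gaussian time series of arbitrary lengths have the same spectrum. The test has finite-sample level under every common spectral measure. Under the alternative, only the log-ratio of the spectral densities is assumed to be $\eta$-H\"older. The densities themselves may be discontinuous, unbounded or vanishing, provided that the variance is at most $e^M$ times the innovation variance. If $n$ is the shorter length and $1\le M\le n$, the minimax $\mathcal L_2$ separation rate is
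\[
n^{-2\eta/(4\eta+1)}+(M/n)^{\min\{\eta,\,(2\eta+1)/4\}}
\]
whenever $\eta>1/4$ or $M\ge\log n$. In the remaining case our bounds differ by at most a factor of order $(\log n)^\eta$. The test compares log-determinants of Hankel matrices, which are shown to concentrate whatever the spectrum.
\end{abstract}

\noindent\textit{Keywords:} Hankel determinant, minimax separation rate, spectral leakage, unequal sample sizes.

\section{Introduction}

The comparison of two time series through their spectra has a long history. \citet{CD} used ratios of periodograms together with a quadratic model for the log-ratio of the spectral densities, and \citet{FS} developed log-linear models of this kind for several series. Such models describe the difference between the series and leave their common spectrum as a nuisance. Nonparametric tests based on $\mathcal L_2$ distances were calibrated by the bootstrap in \citet{DP} and by randomization in \citet{JP}, while \citet{PH} allowed unequal lengths.

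Minimax results were first obtained for a known null spectrum. \citet{Erm} found sharp asymptotics for one Gaussian series, and \citet{BZ} treated repeated observations under a white noise null. For densities that are bounded away from zero and have smoothness above $1/2$, results can also be transferred from the white noise model by the asymptotic equivalence of \citet{GNZ}.

The closest work to ours is that of \citet{NKE}. Their Theorem~1 bounds the two-sample separation radius, asymptotically, by a multiple of $(n_1^{-1}+n_2^{-1})^{2\eta/(4\eta+1)}$. It requires each density to be H\"older of order $\eta\ge1/2$ and bounded away from zero and infinity. It also restricts the lengths, so that in particular $2/3\le\log n_1/\log n_2\le3/2$. For the lower bound the authors refer to the general theory in \citet{IS}. Their conditions on the densities exclude long memory, spectral zeros and jumps, even when the two series share these features.

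Without such conditions the main obstacle is leakage: frequencies with high power contaminate those with low power. \citet{Dah} showed how tapering reduces leakage for spectra with sharp peaks. For an arbitrary spectrum there is a further difficulty. Even inside a perfectly isolated frequency band, a few peaks may carry almost all the power, and the empirical power of the band then has only a few degrees of freedom.

We remove the smoothness and the pointwise bounds on the individual densities, as well as the restriction on the lengths. What remains is a bound $M$ on the logarithm of the ratio of the variance to the innovation variance. This ratio is finite for every purely nondeterministic process. We determine the minimax rate jointly in the lengths and in $M$. The rate of \citet{NKE} holds for all $\eta>1/4$ as long as $M$ stays below a certain power of the shorter length, and a slower rate takes over beyond that point. The main tool is a concentration inequality for the log-determinant of a Hankel matrix with stationary Gaussian entries, with constants that do not depend on the spectrum.

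Several ingredients are classical. Our filters are iterated moving averages \citep{Zur}. The representation of a Toeplitz covariance by finitely many harmonics is due to Carath\'eodory and underlies the method of \citet{Pis}. \citet{Bar} analysed logarithms of random determinants one independent input at a time. One of our two lower bounds uses Ingster's random signs \citep{IS}.

\section{Problem Statement}

Let $\{X_1(t)\}$ and $\{X_2(t)\}$ be independent centred stationary Gaussian processes with positive variances. We observe $X_k(1),\dots,X_k(n_k)$ for $k=1,2$, and put $n=\min\{n_1,n_2\}\ge2$. The autocovariances are $\gamma_k(t)=\int_{(-\pi,\pi]}e^{\ii tx}\mu_k(dx)$. When the spectral measure has a density, we write $\mu_k(dx)=f_k(x)\,dx/(2\pi)$.

Even functions are identified with their restrictions to $[0,\pi]$. We denote by $\lambda$ the uniform probability on $[0,\pi]$, and set $|I|=\lambda(I)$ and $\norm g_2^2=\int g^2d\lambda$. For a spectral density $f$, let
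\[
\mathcal E(f)=\log\int f\,d\lambda-\int\log f\,d\lambda\in[0,\infty].
\]
By the Szeg\H{o}--Kolmogorov formula, $\exp\mathcal E(f)$ is the variance divided by the innovation variance. The densities with $\mathcal E(f)<\infty$ form the Szeg\H{o} class. For $\eta,M_0,M_1>0$ and $l=\lceil\eta\rceil-1$, define
\[
\mathcal G_\eta=\bigl\{g:[0,\pi]\to\mathbb R:\ \norm g_\infty\le M_0,\ |g^{(l)}(x)-g^{(l)}(y)|\le M_1|x-y|^{\eta-l}\text{ for all }x,y\bigr\}.
\]
We test
\begin{equation}\label{eq:problem}
\mathrm H_0:\ \mu_1=\mu_2\qquad\text{against}\qquad \mathrm H_1:\ (f_1,f_2)\in\mathcal B^1(\rho),
\end{equation}
where the common measure under $\mathrm H_0$ is unrestricted, and
\[
\mathcal B^1(\rho)=\Bigl\{(f_1,f_2):\ f_1=e^gf_2,\ g\in\mathcal G_\eta,\ \norm g_2\ge\rho,\ \min_k\mathcal E(f_k)\le M\Bigr\}.
\]

\begin{definition}
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For a possibly randomized test $\psi$, let $\rho(\psi)$ be the infimum of those $\rho>0$ for which the type II error is at most $\beta$ at every point of $\mathcal B^1(\rho)$. The minimax separation boundary $\rho^*_{n_1,n_2}$ is the infimum of $\rho(\psi)$ over all tests of level $\alpha$ under $\mathrm H_0$.
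\end{definition}

Since $\mathcal B^1(\rho)$ is empty for $\rho>M_0$, every test has $\rho(\psi)\le M_0$. Randomization does not affect the rates below: rejecting when the conditional rejection probability exceeds $1/2$ gives a nonrandomized test and at most doubles both errors.

\section{Testing procedure}

We filter both series into dyadic frequency bands and add a small noise that masks the leakage. The power in each band is measured by a log-determinant. Where a narrow band is too weak to be seen above the added noise, the test uses a wider band nearby, for which less noise is needed.

\subsection{Data transformation}

A \emph{band of level $j$} is an open interval $(\pi(i-1)2^{-j},\pi i2^{-j})$ with $1\le i\le2^j$. Set
\[
r_j=2^{j+9},\qquad m_j=\lfloor n/(3r_j)\rfloor,\qquad m_*=4\log n+10/\min\{\alpha,\beta\}.
\]
The following steps are applied to every band $K$ whose level $j$ satisfies $m_j\ge m_*$. We write $x_K$ for its centre, $r=r_j$ and $m=m_j$. The auxiliary random variables are independent of each other and of the two processes.

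\begin{enumerate}
\item {\bf Scaling:} Draw one variable $V$, common to all bands, uniformly from $[0,m_*]$. Put $\widehat\sigma^2=e^V\{X_1(1)+X_2(1)\}^2$.

\item {\bf Filtering:} Define the coefficients $a_{K,s}$ by
\[
\phi_K(x)=\Bigl\{\frac1r\sum_{s=0}^{r-1}e^{\ii s(x-x_K)}\Bigr\}^m=\sum_{s=0}^{m(r-1)}a_{K,s}e^{\ii sx}.
\]

\item {\bf Subsampling and masking:} With standard circular complex Gaussian variables $\xi_{k,K,t}$, put
\[
W_{k,K,t}=\widehat\sigma^{-1}\sum_sa_{K,s}X_k(1+tr+s)+e^{-5m}\xi_{k,K,t},\qquad t=0,\dots,2m-2 .
\]
This uses at most $3mr\le n$ observations of each series.

\item {\bf Log-determinant:} Set $Y_{k,K}=L_m(W_{k,K})$ and $D_K=Y_{1,K}-Y_{2,K}$, where
\[
L_m(z)=\frac1m\log\bigl|\det(z_{s+t})_{s,t=0}^{m-1}\bigr|^2,\qquad z\in\mathbb C^{2m-1}.
\]
\end{enumerate}

Two lemmas, proved in the Supplementary Material, describe the transformed data. Write $X_k(1+t)=\int e^{\ii tx}Z_k(dx)$ for the spectral representation, and put $\sigma_0^2=\gamma_1(0)+\gamma_2(0)$ and $\sigma^2=e^V\sigma_0^2$.

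\begin{lemma}[Decoupling]\label{lem:dec}
Let
\[
\widetilde W_{k,K,t}=\sigma^{-1}\int_Ke^{\ii trx}\phi_K(x)Z_k(dx)+e^{-5m}\xi_{k,K,t}.
\]
For all $\mu_1,\mu_2$, the total variation distance between the laws of the entire arrays $W$ and $\widetilde W$ is at most $5/m_*\le\min\{\alpha,\beta\}/2$.
\end{lemma}

Let $\lambda_\TT$ be the uniform probability on $\TT=\mathbb R/2\pi\mathbb Z$.

\begin{lemma}[Hankel log-determinants]\label{lem:det}
Let $\nu$ be a finite measure on $\TT$ that dominates a positive multiple of $\lambda_\TT$. Let $\zeta\in\mathbb C^{2m-1}$ be centred circular Gaussian with $\E\zeta_s\bar\zeta_t=\int e^{\ii(s-t)y}\nu(dy)$, and put $\Phi(\nu)=\E L_m(\zeta)$.
\begin{enumerate}[label=(\roman*)]
\item There is an absolute constant $C$ such that $\E\exp[vm\{L_m(\zeta)-\Phi(\nu)\}]\le e^{Cmv^2}$ for $|v|\le1/2$.
\item For every finite measure $\nu'$, the function $v\mapsto\Phi(\nu+e^v\nu')$ is convex, nondecreasing, $1$-Lipschitz and bounded below by $\Phi(\nu)$. In particular, $\Phi$ is monotone.
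\item If $d\nu\ge p\,d\lambda_\TT$ with $p\ge0$, then $\int\log p\,d\lambda_\TT-1\le\Phi(\nu)\le\log\{m\nu(\TT)\}$.
\end{enumerate}
\end{lemma}

Thus $L_m(\zeta)$ has variance $\mathcal O(1/m)$ however strongly the entries of $\zeta$ are correlated. The logarithm of the empirical power $\sum_t|\zeta_t|^2$ does not have this property: its variance is of order one when a single atom dominates $\nu$.

\subsection{Test statistics}

Call an integer $J\ge1$ \emph{admissible} if $m_{J+1}\ge m_*$. For a band $I$ of level $j\ge1$, let $I^-$ and $I^+$ be its halves. Its parent $\widehat I$ is the band of level $j-1$ containing it, and its sibling is the other half of $\widehat I$. A band $K$ of level $j$ is \emph{faint} if $Y_{2,K}<-5m_j$.

Set $\chi_I=1$ if $I$ has level $J$. If $I$ has a lower level, set $\chi_I=1$ when at least one of the four quarters of its sibling is faint, and $\chi_I=0$ otherwise. The decision to use $I$ is therefore based on frequencies outside $I$. The statistic and the test are
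\begin{equation}\label{eq:test}
S_J=\sum_{j=1}^J\ \sum_{I\text{ of level }j}|I|\,\chi_I\,D_{I^-}D_{I^+},\qquad \psi_J=\mathbf 1\{S_J>H_\alpha\}.
\end{equation}

\subsection{Main result}

\begin{theorem}\label{th:main}
Let $\eta>0$, $n_1,n_2\ge2$ and $1\le M\le n$. Put
\[
\tau=\min\Bigl\{\eta,\frac{2\eta+1}4\Bigr\},\qquad \varphi_{n,M}=n^{-\frac{2\eta}{4\eta+1}}+\Bigl(\frac Mn\Bigr)^\tau .
\]
There are an absolute constant $\mathcal C_1$ and positive constants $\mathcal C_2,\mathcal C_3,\mathcal C_4$, depending only on $\eta,M_0,M_1,\alpha,\beta$, such that the following holds with $H_\alpha=\mathcal C_1\alpha^{-1/2}2^{J/2}/n$.
\begin{enumerate}[label=(\roman*)]
\item For every admissible $J$, the test $\psi_J$ has level $\alpha$ under every common spectral measure.
\item For every admissible $J$,
\[
\rho(\psi_J)\le\mathcal C_2\bigl\{2^{J/4}n^{-1/2}+2^{-\eta J}+(M/n)^\tau\bigr\}.
\]
\item The minimax separation boundary of problem \eqref{eq:problem} satisfies
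\[
\mathcal C_3\,\varphi_{n,M}\le\rho^*_{n_1,n_2}\le\mathcal C_4\Bigl\{\varphi_{n,M}+\Bigl(\frac{\log n}n\Bigr)^\eta\Bigr\}.
\]
In particular, $\rho^*_{n_1,n_2}\asymp\varphi_{n,M}$ if $\eta>1/4$ or $M\ge\log n$.
\end{enumerate}
\end{theorem}

Appendix~\ref{apx:main} contains the proof. The test attaining the upper bound does not use $M$. The lower bound remains valid when the spectral density of the longer series is given to the statistician, so ignorance of the nuisance does not change the worst-case rate.

For $\eta\ge1/2$, the first term of $\varphi_{n,M}$ dominates exactly when $M\le n^{1-8\eta/\{(2\eta+1)(4\eta+1)\}}$. This exponent is at least $1/3$. The classical rate therefore persists when the variance is $\exp(n^{1/3})$ times the innovation variance. For every $\eta>0$, the boundary tends to zero if and only if $M=o(n)$.

The setting of \citet{NKE} is a special case with bounded $M$. Up to the convention for H\"older balls, their class is $\mathcal F_\eta=\{f\in\mathcal G_\eta:\ f\ge c\}$, where $0<c<M_0$.

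\begin{corollary}\label{cor:holder}
Let $\eta>1/4$. For testing $f_1=f_2\in\mathcal F_\eta$ against $f_1,f_2\in\mathcal F_\eta$ with $\norm{f_1-f_2}_2\ge\rho$, the minimax separation boundary is of order $(n_1^{-1}+n_2^{-1})^{2\eta/(4\eta+1)}$, uniformly over all $n_1,n_2\ge2$. The upper bound also holds for $f_k\in\mathcal F_{\eta_k}$ with $\eta=\min\{\eta_1,\eta_2\}$.
\end{corollary}

The smoothness need not be known either. The price is at most the iterated logarithm that \citet{Spo} found in the white noise model.

\begin{corollary}\label{cor:adapt}
For $n\ge3$ there is a test $\psi$ of level $\alpha$ under $\mathrm H_0$, depending only on $n,\alpha,\beta$, such that for all $\eta,M_0,M_1>0$ and $1\le M\le n$,
\[
\rho(\psi)\le\mathcal C_5\Bigl[\Bigl\{\frac{(\log\log n)^{1/2}}n\Bigr\}^{\frac{2\eta}{4\eta+1}}+\Bigl(\frac Mn\Bigr)^\tau+\Bigl(\frac{\log n}n\Bigr)^\eta\Bigr],
\]
where $\mathcal C_5=\mathcal C_5(\eta,M_0,M_1,\alpha,\beta)$.
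\end{corollary}

Both corollaries are proved in Appendix~\ref{apx:cor}.

\section{Discussion}

Two spectra can be compared at the classical rate with no regularity of either one, provided that their ratio is smooth. Peaks, poles and zeros common to both are allowed. They slow the worst-case rate only when $M$ is large enough for deep troughs to hide the difference.

Some questions remain. For $\eta\le1/4$ and $M<\log n$, we have not closed the gap of at most $(\log n)^\eta$ in Theorem~\ref{th:main}(iii). The proofs use Gaussianity and the independence of the two series. Finally, the numerical constants were chosen to keep the proofs short, and with them an admissible $J$ exists only for very long series. We give no numerical study, and a practical version would need better filters and a less conservative threshold.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{th:main}}\label{apx:main}

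The letter $C$ denotes constants that may change from line to line. They are absolute in Steps 1 and 2, and afterwards depend at most on $\eta,M_0,M_1,\alpha,\beta$.

\step{1}{Reduction to independent bands.}

For $0<|y|\le\pi$, the ratio $|\sin(ry/2)|/|r\sin(y/2)|$ is at most $\min\{1,\pi/(r|y|)\}$. It is at least $2/\pi$ if $|y|\le\pi/r$. Let $K^\circ=(x_K-\pi/r,x_K+\pi/r)$, so that $|K^\circ|=|K|/256$. Since $2^{-16}<e^{-11}$ and $(2/\pi)^2>e^{-1}$, we have on $(-\pi,\pi]$
\begin{equation}\label{eq:filter}
|\phi_K|\le1,\qquad|\phi_K|^2\le e^{-11m}\ \text{outside }K,\qquad|\phi_K|^2\ge e^{-m}\ \text{on }K^\circ .
\end{equation}

By Lemma~\ref{lem:dec}, it suffices to bound the two errors by $\alpha/2$ and $\beta/2$ when all statistics are computed from $\widetilde W$. We do so in Steps 1--6, conditionally on $V$.

The restrictions of $Z_k$ to disjoint subsets of $(0,\pi)$ are independent and circular Gaussian. Hence families of statistics whose bands lie in disjoint intervals are independent. The vector $\widetilde W_{k,K}$ satisfies the assumptions of Lemma~\ref{lem:det} with the measure $e^{-10m}\lambda_\TT+\nu_{k,K}$. Here $\nu_{k,K}$ is the image of $\sigma^{-2}|\phi_K|^2\mathbf 1_K\,d\mu_k$ under $x\mapsto rx\bmod2\pi$, and its mass is at most one.

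Put $\theta_K=\E D_K$. Since $m\ge n|K|/3072$, Lemma~\ref{lem:det}(i) with $v=\pm m^{-1/2}/2$ gives
\begin{equation}\label{eq:mom}
\Var D_K\le\frac C{n|K|},\qquad\E(D_K-\theta_K)^4\le\frac C{(n|K|)^2}.
\end{equation}
Define
\[
U_I=|I|\chi_I(D_{I^-}D_{I^+}-\theta_{I^-}\theta_{I^+}).
\]
The variables $\chi_I$, $D_{I^-}$ and $D_{I^+}$ are independent. Thus $\E U_I=0$, and \eqref{eq:mom} yields
\[
\E U_I^2\le C\{n^{-2}+n^{-1}|I|(\theta_{I^-}^2+\theta_{I^+}^2)\}.
\]
Moreover, $U_I$ involves only bands inside $\widehat I$. At a fixed level, the $U_I$ indexed by left halves are therefore independent, and so are those indexed by right halves. For any deterministic family $\mathcal P$ of bands of levels $1,\dots,J$, Minkowski's inequality now gives
\begin{equation}\label{eq:fluct}
\Bigl\{\E\Bigl(\sum_{I\in\mathcal P}U_I\Bigr)^2\Bigr\}^{1/2}\le C\frac{2^{J/2}}n+\frac C{n^{1/2}}\sum_{j=1}^J\Bigl\{\sum_{I\in\mathcal P\text{ of level }j}|I|(\theta_{I^-}^2+\theta_{I^+}^2)\Bigr\}^{1/2}.
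\end{equation}

\step{2}{Proof of part (i).}

Under $\mathrm H_0$ every $\theta_K$ vanishes, so $S_J=\sum_IU_I$ and $\E S_J^2\le C2^J/n^2$ by \eqref{eq:fluct}. Chebyshev's inequality gives $\Pp(S_J>H_\alpha)\le\alpha/2$ for a large absolute constant $\mathcal C_1$.

\step{3}{Proof of part (ii), the mean in one band.}

Put $B=2^{-\eta J}+(M/n)^\tau$. In Steps 3--6 we show that, for any threshold $H>0$, the test $\mathbf 1\{S_J>H\}$ has type II error at most $\beta$ at every alternative with
\begin{equation}\label{eq:sep}
\norm g_2\ge C_0\bigl(H^{1/2}+2^{J/4}n^{-1/2}+B\bigr),
\end{equation}
where $C_0\ge1$ is a sufficiently large constant. This implies (ii). Note that \eqref{eq:sep} forces $n^{-\tau}\le B\le M_0/C_0$. By enlarging $C_0$ we may thus assume that $n$ is large and that $2^{-J}$ and $M/n$ are small. In particular, we assume $M_0\le10m_*$.

Fix $K$ and let $G(v)=\Phi(e^{-10m}\lambda_\TT+e^v\nu_{2,K})$, so that $G(0)=\E Y_{2,K}$. We have
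\[
e^{\inf_Kg}\nu_{2,K}\le\nu_{1,K}\le e^{\sup_Kg}\nu_{2,K}.
\]
By Lemma~\ref{lem:det}(ii) and the intermediate value theorem, $\E Y_{1,K}=G\{g(y_K)\}$ for some $y_K$ in the closure of $K$. Consequently
\begin{equation}\label{eq:mean}
\theta_K=w_K\,g(y_K),\qquad0\le w_K\le1,
\end{equation}
where $w_K=\{G(v)-G(0)\}/v$ at $v=g(y_K)$, and $w_K=1$ if $g(y_K)=0$.

Lemma~\ref{lem:det}(iii) gives $G(-10m)\le\log(2m)-10m\le-9m$. The difference quotient of the convex function $G$ is nondecreasing in $v$, and $g(y_K)\ge-10m$. Comparison with $v=-10m$ shows that
\begin{equation}\label{eq:weight}
\E Y_{2,K}\ge-6m\quad\Longrightarrow\quad w_K\ge1/4 .
\end{equation}

Next let $u=\log^+(\sigma_0^2/f_2)$. We have $\log^+y\le\log y+1/y$, $\sigma_0^2\le(1+e^{M_0})\gamma_2(0)$ and $\mathcal E(f_2)\le M+2M_0$. Therefore
\begin{equation}\label{eq:budget}
\int u\,d\lambda\le CM .
\end{equation}
The map $x\mapsto rx$ sends $K^\circ$ bijectively onto $\TT$ less one point. Hence $d\nu_{2,K}\ge p\,d\lambda_\TT$, where $p(rx)=f_2(x)|\phi_K(x)|^2/(r\sigma^2)$ for $x\in K^\circ$. Lemma~\ref{lem:det}(iii), together with \eqref{eq:filter}, $V\le m$ and $1+\log r\le m$, yields
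\begin{equation}\label{eq:depth}
\E Y_{2,K}\ge-3m-\frac{256}{|K|}\int_Ku\,d\lambda .
\end{equation}

\step{4}{Proof of part (ii), the selected bands.}

Let $\mathcal A$ be the event that $|Y_{2,K}-\E Y_{2,K}|\le m_j$ for all bands $K$ of all levels $j\le J+1$. There are at most $n$ such bands. By Lemma~\ref{lem:det}(i), each violates the inequality with probability at most $2\exp(Cm_j-m_j^2/2)$. Since $m_j\ge4\log n$ and $n$ is large, $\Pp(\mathcal A^c)\le\beta/4$.

On $\mathcal A$, a band that is not faint has $w_K\ge1/4$ by \eqref{eq:weight}. A faint band has $\E Y_{2,K}<-4m$, and so $\int_Ku\,d\lambda\ge m|K|/256$ by \eqref{eq:depth}. Call a band $Q$ \emph{heavy} if
\[
\int_Qu\,d\lambda\ge c_1n|Q|^2,\qquad c_1=(64\cdot256\cdot3072)^{-1}.
\]
This is a deterministic property. On $\mathcal A$, every band $Q$ that contains a faint band of length at least $|Q|/8$ is heavy. By \eqref{eq:budget}, heavy bands satisfy $|Q|^2\le CM/n$. In particular $(0,\pi)$ is not heavy, and on $\mathcal A$ no band of level $2$ is faint.

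Let $\mathcal P$ consist of all bands of level $J$ and of those bands of levels $1,\dots,J-1$ whose parent is heavy. Call $I$ \emph{clear} if neither of its halves is faint. We claim that on $\mathcal A$:
\begin{enumerate}[label=(\alph*)]
\item every $I$ with $\chi_I=1$ belongs to $\mathcal P$;
\item the parents of the clear bands with $\chi_I=1$ cover $(0,\pi)$, up to finitely many points.
\end{enumerate}
Claim (a) holds because a quarter of the sibling of $I$ lies in $\widehat I$ and has length $|\widehat I|/8$.

For (b), let $x$ belong to a band $I_J$ of level $J$. For $1\le j<J$, let $I_j$ be the sibling of the band of level $j$ that contains $x$. Then $x\in\widehat I_j$ for all $j\le J$, and $I_{j+1}$ is a half of the sibling of $I_j$. Hence $\chi_{I_j}=1$ whenever $I_{j+1}$ is not clear. The band $I_1$ is clear. For the largest $j\le J$ such that $I_j$ is clear, we therefore have $\chi_{I_j}=1$. This proves (b).

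\step{5}{Proof of part (ii), the approximation error.}

Let $o_I=\sup_{\widehat I}g-\inf_{\widehat I}g$ and $\Omega=\sum_{I\in\mathcal P}|I|o_I^2$. We show that
\begin{equation}\label{eq:osc}
\Omega\le\norm g_2^2/384 .
\end{equation}
Let $\mathcal Q$ be the set of maximal elements, under inclusion, of $\{\widehat I:I\in\mathcal P\}$. Its members are disjoint, and each is heavy or has length $2^{1-J}$. By \eqref{eq:budget}, the heavy ones satisfy $\sum|Q|^2\le CM/n$ as well as $\sum|Q|\le1$. If $\eta\le1/2$, H\"older's inequality bounds their sum $\sum|Q|^{2\eta+1}$ by $(\sum|Q|^2)^{2\eta}$. If $\eta\ge1/2$, that sum is at most $(\sum|Q|^2)^{\eta+1/2}$. In both cases
\begin{equation}\label{eq:pack}
\sum_{Q\in\mathcal Q}|Q|^{2\eta+1}\le CB^2 .
\end{equation}

For $a>0$, summation over all bands $I\subset Q$ gives $\sum|I|^{1+a}=|Q|^{1+a}/(1-2^{-a})$. If $\eta\le1$, then $o_I\le C|I|^\eta$, so $\Omega\le CB^2$ by \eqref{eq:pack}. Now \eqref{eq:osc} follows from \eqref{eq:sep}.

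If $\eta>1$, the same summation gives $\Omega\le C\sum_{Q\in\mathcal Q}|Q|^3\sup_Q|g'|^2$. For every interval $\Delta\subset[0,\pi]$,
\begin{equation}\label{eq:interp}
|\Delta|\sup_\Delta|g'|\le C\Bigl(\frac1{|\Delta|}\int_\Delta|g|\,d\lambda+|\Delta|^\eta\Bigr).
\end{equation}
Indeed, polynomials of degree at most $l$ satisfy \eqref{eq:interp} without the last term, by scaling and equivalence of norms. A Taylor polynomial $P$ of $g$ satisfies $|g-P|+|\Delta||g'-P'|\le C|\Delta|^\eta$ on $\Delta$, and \eqref{eq:interp} follows.

Fix $A\ge1$. Since $2^{-J}$ and $M/n$ may be taken small, each $Q\in\mathcal Q$ lies in an interval $\Delta\subset[0,\pi]$ with $|\Delta|=A|Q|$. The average of $|g|$ over $\Delta$ is at most $\inf_Qg^*$, where $g^*$ is the uncentred Hardy--Littlewood maximal function of $g$. The maximal inequality $\norm{g^*}_2\le C\norm g_2$, the disjointness of $\mathcal Q$ and \eqref{eq:pack} give
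\[
\Omega\le C\sum_{Q\in\mathcal Q}\Bigl\{A^{-2}\int_Q(g^*)^2d\lambda+A^{2\eta-2}|Q|^{2\eta+1}\Bigr\}\le CA^{-2}\norm g_2^2+CA^{2\eta-2}B^2,
\]
with $C$ independent of $A$. Choosing first $A$ and then $C_0$ large proves \eqref{eq:osc}.

\step{6}{Proof of part (ii), type II error.}

By (a), on $\mathcal A$ we have $S_J=\Theta+R$, where
\[
\Theta=\sum_{I\in\mathcal P}|I|\chi_I\theta_{I^-}\theta_{I^+},\qquad R=\sum_{I\in\mathcal P}U_I .
\]
Let $\bar g_I=\sup_{\widehat I}|g|$. Both $g(y_{I^-})$ and $g(y_{I^+})$ are within $o_I$ of a single number of modulus $\bar g_I$. Their product is thus at least $\bar g_I^2-2\bar g_Io_I-o_I^2\ge\bar g_I^2/2-3o_I^2$. By \eqref{eq:mean},
\[
\theta_{I^-}\theta_{I^+}\ge w_{I^-}w_{I^+}\bar g_I^2/2-3o_I^2 .
\]
On $\mathcal A$, clear bands have $w_{I^-}w_{I^+}\ge1/16$. Using $2|I|\bar g_I^2\ge\int_{\widehat I}g^2d\lambda$, claim (b) and \eqref{eq:osc}, we obtain
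\[
\Theta\ge\norm g_2^2/64-3\Omega\ge\norm g_2^2/128\qquad\text{on }\mathcal A .
\]

To bound $R$, note that $|I|\theta_{I^\pm}^2\le2\int_Ig^2d\lambda+2|I|o_I^2$. Each inner sum in \eqref{eq:fluct} is therefore at most $C\norm g_2^2$. Since $J\le C2^{J/4}$, condition \eqref{eq:sep} gives
\[
(\E R^2)^{1/2}\le C\bigl(2^{J/2}n^{-1}+2^{J/4}n^{-1/2}\norm g_2\bigr)\le C\norm g_2^2/C_0 .
\]
For large $C_0$ we have $H\le\norm g_2^2/256$ and, by Chebyshev's inequality,
\[
\Pp(S_J\le H)\le\Pp(\mathcal A^c)+\Pp(|R|\ge\norm g_2^2/256)\le\beta/2 .
\]
This completes the proof of (ii).

\step{7}{Proof of part (iii), the upper bound.}

If no $J$ is admissible, then $n$ is bounded, and the test that never rejects suffices. Otherwise the largest admissible value satisfies $2^{-J_{\max}}\le Cn^{-1}\log n$. Apply (ii) with
\[
J=\min\bigl\{J_{\max},\ \lceil2(4\eta+1)^{-1}\log_2n\rceil\bigr\}.
\]
This gives the upper bound. The term $(n^{-1}\log n)^\eta$ is at most $Cn^{-2\eta/(4\eta+1)}$ if $\eta>1/4$, and at most $(M/n)^\tau$ if $M\ge\log n$.

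\step{8}{Proof of part (iii), the lower bound $(M/n)^\tau$.}

In this step and the next, the longer series has a fixed density $f$ with $\mathcal E(f)\le M$. The shorter one has density $f$ under the null and $f(1+h)$ under the alternative, so that $g=\pm\log(1+h)$. The perturbation will satisfy, for some $\Lambda\ge1$ and a small constant $\delta>0$,
\begin{equation}\label{eq:deriv}
\norm{h^{(i)}}_\infty\le C\delta\Lambda^{i-\eta},\qquad0\le i\le l+1 .
\end{equation}
By the chain rule, $g$ obeys bounds of the same form. Hence
\[
|g^{(l)}(x)-g^{(l)}(y)|\le C\delta\Lambda^{l-\eta}\min\{1,\Lambda|x-y|\}\le C\delta|x-y|^{\eta-l}.
\]
For small $\delta$ we therefore have $g\in\mathcal G_\eta$ and $\norm g_2\ge\norm h_2/2$. Fix an even smooth function $b$ with $0\le b\le1$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$.

We first hide a bump in a trough of the spectrum. Let $N\ge1$ be an integer and $0<\omega\le1/4$. Put $b_\omega(x)=b(x/\omega)$ on $[-\pi,\pi]$, extended periodically. There is a unique cosine polynomial $p$ of degree less than $N$ such that
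\begin{equation}\label{eq:orth}
\int_{-\pi}^\pi\{b_\omega-(1-b_{2\omega})p\}\cos(tx)\,dx=0,\qquad0\le t<N,
\end{equation}
because the Gram matrix of this linear system is positive definite. From \eqref{eq:orth},
\[
\int_{-\pi}^\pi(1-b_{2\omega})p^2dx=\int_{-\pi}^\pi b_\omega p\,dx\le2\omega\norm p_\infty .
\]
By Markov's inequality, $p^2\le2\norm p_\infty$ outside a subset of $[-\pi,\pi]$ of Lebesgue measure at most $5\omega$.

We use the trigonometric Remez inequality \citep[Section 5.1]{BE}. It states that a real trigonometric polynomial of degree at most $N$, bounded by one in modulus outside a subset of the period of measure $s\le\pi/2$, is bounded by $e^{4Ns}$ everywhere. It follows that $\norm p_\infty^2\le2e^{40N\omega}\norm p_\infty$. Put $\varepsilon=e^{-41N\omega}$. Bernstein's inequality $\norm{p'}_\infty\le N\norm p_\infty$ then gives
\[
\varepsilon\norm{p^{(i)}}_\infty\le2N^ie^{-N\omega}\le2\,i!\,\omega^{-i},\qquad i\ge0 .
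\]

Let $f_0=\varepsilon$ on $[-\omega,\omega]$ and $f_0=1$ on the rest of the period, and let $h_0=b_\omega-\varepsilon(1-b_{2\omega})p$. Since $h_0=1$ on $[-\omega/2,\omega/2]$, we have
\[
\mathcal E(f_0)\le14N\omega^2,\qquad\norm{h_0}_2^2\ge\frac\omega{2\pi},\qquad\norm{h_0^{(i)}}_\infty\le C\omega^{-i}\quad(i\le l+1).
\]
Moreover $f_0h_0=\varepsilon\{b_\omega-(1-b_{2\omega})p\}$, whose Fourier coefficients of order less than $N$ vanish by \eqref{eq:orth}.

Now put $d=\lceil n/N\rceil$, $f(x)=f_0(d\cdot x)$ and $h(x)=\delta(\omega/d)^\eta h_0(d\cdot x)$. The dilation preserves $\mathcal E$ and $\norm\cdot_2$, and \eqref{eq:deriv} holds with $\Lambda=d/\omega$. The Fourier coefficients of $fh$ vanish at all orders less than $Nd$, and $Nd\ge n$. The data therefore have exactly the same law under the null and under the alternative. As $\alpha+\beta<1$,
\[
\rho^*_{n_1,n_2}\ge C^{-1}(\omega/d)^\eta\omega^{1/2}\qquad\text{whenever }14N\omega^2\le M .
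\]
The choice $N=n$, $\omega=(M/n)^{1/2}/4$ gives the order $(M/n)^{(2\eta+1)/4}$. The choice $N=\lfloor M\rfloor$, $\omega=1/4$ gives the order $(M/n)^\eta$. The larger of the two is $(M/n)^\tau$.

\step{9}{Proof of part (iii), the lower bound $n^{-2\eta/(4\eta+1)}$.}

For $\eta\le1/4$ this term is at most $n^{-\eta}\le(M/n)^\tau$, so let $\eta>1/4$. Take $f\equiv1$, $N=\lceil n^{2/(4\eta+1)}\rceil\le n$ and $a=\delta N^{-\eta}\le1/2$. For $\kappa\in\{-1,1\}^N$ define, on $[0,\pi]$,
\[
h_\kappa=a\sum_{i=1}^N\kappa_ie_i,\qquad e_i(x)=b(2Nx/\pi-2i+1).
\]
The $e_i$ have disjoint supports, $\norm{h_\kappa}_2^2\ge a^2/2$, and \eqref{eq:deriv} holds with $\Lambda=N$.

Let $T(h)$ be the $n\times n$ Toeplitz matrix of the Fourier coefficients of $h$. Its operator norm is at most $\norm h_\infty$, and its squared Frobenius norm is at most $n\norm h_2^2$. The latter bound shows that the Gram matrix $\Gamma=[\tr\{T(e_i)T(e_{i'})\}]_{i,i'}$ has operator norm at most $n/N$.

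Let $\ell_\kappa$ be the likelihood ratio of $\mathcal N\{0,\mathbf I+T(h_\kappa)\}$ to $\mathcal N(0,\mathbf I)$. A Gaussian integral and the power series of the logarithm give, under the null,
\[
\E(\ell_\kappa\ell_{\kappa'})=\det\{\mathbf I-T(h_\kappa)T(h_{\kappa'})\}^{-1/2}\le\exp\bigl(a^2\kappa^\T\Gamma\kappa'/2+na^4\bigr).
\]
Average over independent uniform $\kappa$ and $\kappa'$, using $\cosh y\le e^{y^2/2}$ and $\norm{\Gamma\kappa'}_{\ell_2}^2\le n^2/N$. This yields
\[
\E\Bigl(2^{-N}\sum_\kappa\ell_\kappa\Bigr)^2\le\exp\Bigl(\frac{a^4n^2}{8N}+na^4\Bigr)\le e^{2\delta^4}.
\]
For small $\delta$, the total variation distance between the null law and the mixture is thus less than $1-\alpha-\beta$. Every test of level $\alpha$ then has type II error above $\beta$ for some $\kappa$. Hence $\rho^*_{n_1,n_2}\ge a/4$, which is of order $n^{-2\eta/(4\eta+1)}$. \qed

\subsection{Proofs of Corollaries \ref{cor:holder} and \ref{cor:adapt}}\label{apx:cor}

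\begin{proof}[Proof of Corollary \ref{cor:holder}]
Let $f_k\in\mathcal F_{\eta_k}$ and $\eta=\min\{\eta_1,\eta_2\}$. The logarithm is smooth on $[c,M_0]$, so $g=\log(f_1/f_2)$ lies in a H\"older ball of order $\eta$ whose radii depend only on $\eta_1,\eta_2,c,M_0,M_1$. Also $\mathcal E(f_k)\le\log(M_0/c)$ and $\norm{f_1-f_2}_2\le M_0\norm g_2$. The upper bound follows from Theorem~\ref{th:main}(iii), since $n^{-1}\le n_1^{-1}+n_2^{-1}\le2n^{-1}$ and bounded values of $n$ can be absorbed in the constant.

For the lower bound, multiply all densities in Step 9 by $(c+M_0)/2$. This does not change the total variation distance, and by \eqref{eq:deriv} the resulting densities belong to $\mathcal F_\eta$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
Reject if $S_J>C_\alpha\{2^J\log(J+1)\}^{1/2}/n$ for some admissible $J$. To bound the level, work under $\mathrm H_0$ in the model of Step 1. At each level $j$, only three sums occur in the statistics $S_J$: the sum with all $\chi_I=1$, used when $J=j$, and the sums over selected left halves and over selected right halves, used when $J>j$.

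Each of these sums has at most $2^j$ independent symmetric terms $U_I$, and $\E U_I^4\le Cn^{-4}$ by \eqref{eq:mom}. For large $t$, Chebyshev's inequality gives $\Pp(\sum U_I^2>t2^j/n^2)\le C2^{-j}t^{-2}$. Hoeffding's inequality, applied conditionally on the $|U_I|$, then gives
\[
\Pp\Bigl[\sum U_I>t\{2^{j+1}\log(j+1)\}^{1/2}/n\Bigr]\le(j+1)^{-t}+C2^{-j}t^{-2}.
\]
Choose $t=t(\alpha)$ so that these bounds, added over the three sums and all $j\ge1$, total at most $\alpha/2$. Outside the exceptional events, summation over $j\le J$ shows that no $S_J$ exceeds its threshold if $C_\alpha$ is a large multiple of $t$. By Lemma~\ref{lem:dec}, the test has level $\alpha$.

For the power, we may assume that $n$ is large. Apply \eqref{eq:sep} with $H=C_\alpha\{2^J\log(J+1)\}^{1/2}/n$, taking $2^J$ of the order of the smaller of $2^{J_{\max}}$ and $(n^2/\log\log n)^{1/(4\eta+1)}$. Since $\log(J+1)\le C\log\log n$, the stated bound follows.
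\end{proof}

\section{Supplementary Material}

\subsection{Proof of Lemma \ref{lem:dec}}

We have $\log\widehat\sigma^2=\log\sigma_0^2+\log G^2+V$, where $G=\{X_1(1)+X_2(1)\}/\sigma_0$ is standard normal. Given the two processes, $\log\widehat\sigma^2$ and $\log\sigma^2$ are uniform on two intervals of length $m_*$ that differ by the shift $\log G^2$. Replacing $\widehat\sigma$ by $\sigma$ therefore changes the law of $W$ by at most $\E|\log G^2|/m_*\le3/m_*$ in total variation.

After this replacement, $W_{k,K,t}$ differs from $\widetilde W_{k,K,t}$ by
\[
\Delta_{k,K,t}=\sigma^{-1}\int_{(-\pi,\pi]\setminus K}e^{\ii trx}\phi_K(x)Z_k(dx),
\]
and $\sum_k\E|\Delta_{k,K,t}|^2\le e^{-11m}$ by the filter bound \eqref{eq:filter}. Given $V,Z_1,Z_2$, both arrays have independent circular Gaussian entries with variances $e^{-10m}$. Their conditional Kullback--Leibler divergence is $\sum e^{10m}|\Delta_{k,K,t}|^2$. Its expectation is at most
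\[
\sum_{j:\,m_j\ge m_*}2^{j+1}m_je^{-m_j}\le n^2e^{-m_*}\le e^{-m_*/2}.
\]
By the inequalities of Pinsker and Jensen, this second replacement costs at most $e^{-m_*/4}\le2/m_*$ in total variation. \qed

\subsection{Proof of Lemma \ref{lem:det}}

The vector $\zeta$ is nondegenerate and the Hankel determinant is a nonzero polynomial, so $L_m(\zeta)$ is integrable.

\medskip\noindent(i)
The vector $\{\nu(\TT)^{-1}\int e^{\ii ty}\nu(dy)\}_{t=1}^{2m-2}$ lies in the convex hull of a compact curve in $\mathbb R^{4m-4}$. By Carath\'eodory's theorem, some measure $\sum_{i=1}^qa_i^2\delta_{y_i}$ with $q\le4m-3$ has the same moments of orders $0,\dots,2m-2$ as $\nu$. We may thus take $\zeta_t=\sum_ia_i\xi_ie^{\ii ty_i}$ with independent standard circular Gaussian $\xi_i$. Then
\[
(\zeta_{s+t})_{s,t=0}^{m-1}=\sum_{i=1}^qa_i\xi_i\mathbf v_i\mathbf v_i^\T,\qquad\mathbf v_i=(e^{\ii sy_i})_{s=0}^{m-1}.
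\]
Each summand has rank at most one, so the determinant is an affine function of each $\xi_i$ separately.

For a standard circular Gaussian $\xi$ and $z\in\mathbb C$, we have $\E|z+\xi|\le1+|z|$ and $\E|z+\xi|^{-1}\le C/(1+|z|)$. Hence $F=\log|z+\xi|^2$ satisfies $\E\exp\{|F-2\log(1+|z|)|/2\}\le C$. By Jensen's inequality, the same bound holds with another absolute constant when $F$ is centred at its mean. Scaling then gives
\begin{equation}\label{eq:one}
\E e^{|F-\E F|/2}\le C\qquad\text{for }F=\log|z+z'\xi|^2,\quad(z,z')\ne(0,0).
\end{equation}

Let $F=mL_m(\zeta)$, let $\E_i$ denote integration over $\xi_i$ alone, and let $\mathcal X_i$ be the $\sigma$-field generated by $\xi_1,\dots,\xi_i$. The martingale differences of $F$ are $d_i=\E(F-\E_iF\mid\mathcal X_i)$. By \eqref{eq:one} and Jensen's inequality, $\E(e^{|d_i|/2}\mid\mathcal X_{i-1})\le C$. For $|v|\le1/2$ we have $e^{vd_i}\le1+vd_i+4v^2e^{|d_i|/2}$, and so $\E(e^{vd_i}\mid\mathcal X_{i-1})\le e^{4Cv^2}$. Iterating over $i\le q\le4m$ proves (i).

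\medskip\noindent(ii)
Let $\zeta'$ be an independent circular Gaussian vector associated with $\nu'$. Put $P(z)=\det(\zeta_{s+t}+z\zeta'_{s+t})$. This polynomial has degree at most $m$, and $P(0)\ne0$ almost surely. Whenever $|z|^2=e^v$, the vector $\zeta+z\zeta'$ is associated with $\nu+e^v\nu'$. Averaging over this circle and applying Jensen's formula gives
\[
\Phi(\nu+e^v\nu')=\Phi(\nu)+\frac1m\,\E\sum_{z:\,P(z)=0}\bigl(v-\log|z|^2\bigr)_+,
\]
where the zeros are counted with multiplicity. There are at most $m$ terms. Each is nonnegative, convex, nondecreasing and $1$-Lipschitz in $v$, which proves (ii).

\medskip\noindent(iii)
Each row of the Hankel matrix has expected squared norm $m\nu(\TT)$. The upper bound follows from the inequalities of Hadamard and Jensen.

For the lower bound, write the innovation $\zeta_{m-1}-\E(\zeta_{m-1}\mid\zeta_0,\dots,\zeta_{m-2})$ as $\varsigma\xi$, with $\varsigma>0$ and $\xi$ standard circular Gaussian. Then $\varsigma^2=\int|P(e^{\ii y})|^2\nu(dy)$ for a monic polynomial $P$. The mean of $\log|P|$ over the unit circle is nonnegative, so concavity of the logarithm gives $\log\varsigma^2\ge\int\log p\,d\lambda_\TT$.

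Decompose $\zeta_t=c_t\xi+\zeta''_t$, with $\zeta''$ independent of $\xi$. Here $c_t=0$ for $t<m-1$ and $c_{m-1}=\varsigma$, so $\det(c_{s+t})=\pm\varsigma^m$. It follows that
\[
\det(\zeta_{s+t})=\pm\varsigma^m\prod_{i=1}^m(\xi-z_i),
\]
where the $z_i$ depend only on $\zeta''$. By Jensen's formula, $\E\log|\xi-z|^2\ge\E\log|\xi|^2>-1$ for every $z\in\mathbb C$. Hence $\Phi(\nu)\ge\log\varsigma^2-1$. \qed

\end{document}
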